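# How Close to Compact Support Can One ReLU Layer Get?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kratsios and Zamanlooy approximate compactly supported functions on $\mathbb R^d$ by compactly supported ReLU networks with $\log_2 d+1$ bilinear pooling layers. We study what remains possible with a single layer of $n$ ReLU neurons followed by $p$ pooling layers of any width. Universality in their topology holds exactly when $2^p\ge d$. Below this threshold we prove maximum principles that make no assumption on the weights. The least ratio between a network's size outside a cube and its size inside has exact order $n^{-2^p}$. If only a bounded collar around the cube is inspected, the ratio is still at least an inverse power of $n$, in every $L^q$-norm. For ordinary shallow ReLU networks in the uniform norm, the least ratio on a collar is $n^{-2}$ up to logarithmic factors, in every dimension $d\ge2$. The proofs reconstruct a network's values inside the cube from its polynomial pieces outside.

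## 1 Introduction

A model for a compactly supported function should ideally vanish away from the target's support. Kratsios and Zamanlooy (2022) encode this requirement in a topology $\tau$ on $L^1_{\rm loc}$, called the cs$L^1$-topology. They prove that deep ReLU networks with bilinear pooling are dense for $\tau$, while analytic networks are not. Their construction uses $\log_2d+1$ pooling layers, and they ask what role the pooling plays.

With two ReLU layers, compact support needs no pooling, because the tent function $\operatorname{ReLU}(1-\|x\|_1)$ is available (Wang and Qu, 2022; Nguyen et al., 2026). Any obstruction must therefore concern networks with one ReLU layer. The mask that Kratsios and Zamanlooy use to cut off their approximants can be computed by such a network, since it is a product of univariate piecewise linear functions.

We denote by $\operatorname{NN}_{n,m}$ the set of functions
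$$
f(x)=P\big(\operatorname{ReLU}(\ell_1(x)),\dots,\operatorname{ReLU}(\ell_n(x))\big), \tag{1}
$$
where the $\ell_i:\mathbb R^d\to\mathbb R$ are affine and $P$ is a polynomial of degree at most $m$. For $m=2^p$, these are the networks with one layer of $n$ ReLU neurons followed by $p$ pooling layers. For $m=1$, they are the usual shallow networks. Our first result locates the point at which support control becomes possible.

**Theorem 1 (The Pooling Threshold).** *The set $\bigcup_n\operatorname{NN}_{n,m}$ is dense for $\tau$ if and only if $m\ge d$. If $m<d$, its only integrable member is $0$.*

Thus one ReLU layer needs exactly $\lceil\log_2d\rceil$ pooling layers. This leaves open whether the failure below the threshold is significant. A network might, for instance, be exponentially small outside the desired support. To measure the failure, put
$$
Q=[-1,1]^d,\qquad A_\rho=\{x\in\mathbb R^d:1\le\|x\|_\infty\le1+\rho\}\qquad(0<\rho\le\infty),
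$$
and define the *least leakage*
$$
\operatorname{Leak}_\rho(n,m)=\inf\left\{\frac{\sup_{A_\rho}|f|}{\sup_Q|f|}:\ f\in\operatorname{NN}_{n,m},\ f|_Q\not\equiv0\right\}.
$$
No target is prescribed here, and the network may take any shape inside $Q$.

**Leakage Into the Whole Space.** When the entire exterior is inspected, we find the exact order for every $m<d$.

**Theorem 2 (Sharp Maximum Principle at Infinity).** *Let $1\le m<d$. There is a constant $C_m$, depending only on $m$, for which the following hold.*

1. **Maximum principle:** *every $f\in\operatorname{NN}_{n,m}$ satisfies*
$$
\sup_{\mathbb R^d}|f|\le C_m\,n^m\limsup_{\|x\|\to\infty}|f(x)|.
$$
2. **Exact order:** *for $n\ge3$,*
$$
\frac1{C_m\,n^m}\le\operatorname{Leak}_\infty(n,m)\le\Big(\frac{d-1}{\lfloor n/3\rfloor}\Big)^m .
$$

In particular, every continuous $F$ that vanishes at infinity is at uniform distance at least $\|F\|_\infty/(1+C_mn^m)$ from $\operatorname{NN}_{n,m}$, however smooth $F$ is.

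**Leakage Into a Bounded Collar.** A network could try to evade Theorem 2 by moving its leakage far away, where no data lie. Our main result shows that a polynomial amount always remains next to the cube.

**Theorem 3 (Maximum Principle on a Collar).** *Let $1\le m<d$ and $0<\rho\le1$.*

1. **Maximum principle:** *for every $f\in\operatorname{NN}_{n,m}$ and every $1\le q\le\infty$,*
$$
\|f\|_{L^q(Q)}\le C_m\Big(\frac{n^{m+1}}{\rho}\Big)^{m+(m+1)/q}\|f\|_{L^q(A_\rho)} .
$$
2. **Dependence on the width:** *$\operatorname{Leak}_\rho(n,m)\le C_d\,\big(n^{-2}\log^{2d+1}n\big)^m$ for $n\ge2$.*
3. **Dependence on the collar:** *$\operatorname{Leak}_\rho(n,m)\le C_d\,\rho^m$ for $n\ge4^d$.*

*In particular, there is an absolute constant $c>0$ such that, in every dimension $d\ge2$,*
$$
\frac{c\,\rho}{n^2}\le\operatorname{Leak}_\rho(n,1)\le C_d\,\frac{\log^{2d+1}n}{n^2}\qquad(n\ge2). \tag{2}
$$

For $q=\infty$, the exponent of $\rho$ in part 1 is therefore optimal for every $m$, and the exponent of $n$ is optimal for $m=1$. For $m\ge2$, we only show that the optimal exponent of $n$ lies between $2m$ and $m(m+1)$.

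**A Comparison With Other Activation Functions.** On the whole space, no choice of activation removes the polynomial barrier.

**Proposition 1 (Arbitrary Activations).** *Let $1\le m<d$, and replace the $n$ ReLU functions in (1) by arbitrary continuous functions, possibly all different. Then*
$$
\sup_{\mathbb R^d}|f|\le\big(2n^{m^2}-1\big)\limsup_{\|x\|\to\infty}|f(x)|.
$$
*For $m=1$ and $d=2$, the constant $2n-1$ is attained.*

Theorem 3, in contrast, depends on the activation. The function
$$
F_L(x)=\prod_{j=1}^d\cos^{2L}(\pi x_j/4) \tag{3}
$$
is a shallow cosine network with at most $(2L+1)^d$ neurons. It satisfies $F_L(0)=1$ and $0\le F_L\le2^{-L}$ on $A_1$.

### 1.1 Connection to Earlier Work

It is known that a non-zero shallow ReLU network in dimension $d\ge2$ cannot be compactly supported, or even integrable (He et al., 2020; DeVore et al., 2021; Wang and Qu, 2022). Theorem 1 extends this fact to pooling, and its positive half is standard multilinear interpolation. The obstruction disappears in the limit of infinite width. Shallow networks approximate functions vanishing at infinity uniformly on $\mathbb R^d$ (Ito, 1992; van Nuland, 2024), and infinitely wide ones represent bump functions exactly (Wojtowytsch, 2024). Theorems 2 and 3 quantify the passage between these two situations. We know of no earlier quantitative lower bound on the leakage of these networks.

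The rate $n^{-2}$ is familiar from the approximation of a fixed smooth function (Yarotsky, 2017; Siegel and Xu, 2022), and our upper bound in (2) is of that kind. The lower bounds in those works use the curvature of the target. They do not apply here, because on the collar the network is compared with the zero function.

Several ideas in our proofs come from elsewhere. The cancellation of signed cones along edges underlies the polytope decompositions of Varchenko (1987) and Lawrence (1991). Counting vertices that are critical for a random direction goes back to Banchoff (1967). Carrière et al. (2017) obtain a factor $n^2$ by averaging over the pieces of a planar arrangement, in a comparison of Wasserstein and sliced Wasserstein distances. Theirs is the closest argument we know to the case $m=1$ of Theorem 3. Proposition 1 combines the classical difference operators for ridge functions (see Pinkus, 2015) with the broken-circuit cancellation of Whitney (1932).

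### Organization of the Paper

Section 2 collects the background. Section 3 describes two formulas that reconstruct a network from its behaviour outside the cube. Section 4 derives the main results from them, and Section 5 discusses consequences and open questions. All lemmas are proved in the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{cone}(W)$ for the set of non-negative combinations of the vectors in $W$. Constants such as $C_k$ depend only on their subscripts and may change from line to line. Outputs are scalar; vector outputs can be treated one coordinate at a time.

### 2.1 Networks With One ReLU Layer

Bilinear pooling is the map $(y_1,\dots,y_{2s})\mapsto(y_1y_2,\dots,y_{2s-1}y_{2s})$. A composition of $p$ pooling layers, with affine maps of any size before, between and after them, is a polynomial of degree at most $2^p$. Every such polynomial arises, because a monomial of degree at most $2^{j+1}$ is a product of two monomials of degree at most $2^j$. This justifies (1).

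The restriction of (1) to an affine subspace has the same form, with the same $n$ and $m$. We will use the three-neuron hat function
$$
h(s)=\operatorname{ReLU}(s+1)-2\operatorname{ReLU}(s)+\operatorname{ReLU}(s-1)=\max\{0,1-|s|\}.
$$

### 2.2 The cs$L^1$-Topology

We need two facts from Kratsios and Zamanlooy (2022, Definition 2 and Theorem 1(ii)).

- Every norm-open subset of $L^1(\mathbb R^d)$ is $\tau$-open.
- A set $\mathcal F$ is $\tau$-dense if, for every positive integer $s$, each Lipschitz function supported in $sQ$ is an $L^1$-limit of members of $\mathcal F$ supported in $(s+1)Q$.

### 2.3 Convex Geometry

The following facts are standard; see Barvinok (2002) and Matoušek (2002).

The *Euler characteristic* $\chi$ is a linear functional on the span of the indicator functions of polytopes. It equals $1$ on the indicator of each non-empty closed polytope, and $(-1)^{\dim G}$ on the indicator of each non-empty relatively open polytope $G$.

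An arrangement of $N\ge1$ hyperplanes in $\mathbb R^k$ has at most $C_kN^k$ faces. Its *cells* are its closed $k$-dimensional faces. It is in *general position* if any $k$ or fewer of its hyperplanes have independent normals and no $k+1$ have a common point. In that case each vertex belongs to $2^k$ cells, and to $k$ edges of each of them.

By John's theorem, each convex body $C\subset\mathbb R^k$ lies between an ellipsoid and its $k$-fold dilate about its centre. Consequently, for $S\ge1$ and every polynomial $g$ of degree at most $k$,
$$
\operatorname{vol}\big(C+S(C-C)\big)\le(3kS)^k\operatorname{vol}(C),\qquad
\sup_C|g|\le\frac{C_k}{\operatorname{vol}(C)}\int_C|g|. \tag{4}
$$
For the second inequality, map the ellipsoid to the unit ball and use the equivalence of norms on a finite-dimensional space.

## 3 Reconstructing a Network From the Outside

In this section $f\in\operatorname{NN}_{n,m}$ is defined on $\mathbb R^k$, where $k>m$. The sets $Q$ and $A_\rho$ are taken in $\mathbb R^k$.

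### 3.1 Reconstruction From Infinity

For $x\in\mathbb R^k$ and $u\ne0$, the function $t\mapsto f(x+tu)$ agrees with a polynomial for all large $t$. Let $f_u(x)$ be the constant term of that polynomial.

**Lemma 1 (Reconstruction From Rays).** *There are non-zero vectors $u_1,\dots,u_J$ and signs $\varepsilon_1,\dots,\varepsilon_J$, with $J\le C_kn^{k-1}$, such that*
$$
f(x)=\sum_{j=1}^J\varepsilon_jf_{u_j}(x)\qquad\text{for all }x\in\mathbb R^k.
$$

### 3.2 Reconstruction From a Collar

On a bounded collar there is a new difficulty. The neurons may cut out arbitrarily thin cells, and a polynomial that is small on a thin cell may be enormous inside $Q$. We therefore construct a random formula that seldom uses thin cells.

Let $k=m+1$ and $0<\rho\le1$. Assume that the sets $\{\ell_i=0\}$ are hyperplanes in general position.

**Step 1: The arrangement.** Add $4k$ hyperplanes, obtained by slightly perturbing the facet hyperplanes of $(1+\rho/6)Q$ and $(1+5\rho/6)Q$. Choose them so that general position is preserved and they bound polytopes $Q_-$ and $Q_+$ with
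$$
Q\subset Q_-\subset\operatorname{int}\big((1+\rho/3)Q\big),\qquad
(1+2\rho/3)Q\subset\operatorname{int}Q_+,\qquad Q_+\subset(1+\rho)Q.
$$
Let $\mathcal C$ be the set of cells contained in $Q_+$, and let $\mathcal C_A$ consist of those not contained in $Q_-$. Every cell in $\mathcal C_A$ lies in $A_\rho$. On each cell $C$, the network agrees with a polynomial $f_C$ of degree at most $m$. If $E_C$ denotes the number of edges of $C$, then
$$
\sum_{C\in\mathcal C}E_C\le k2^k\binom{n+4k}{k}\le C_kn^k. \tag{5}
$$

**Step 2: Thickness as seen from a point.** Fix $z\in Q$ lying on none of the hyperplanes, and let $C_0$ be its cell. Write each hyperplane as
$$
H=\{x:\langle w_H,x-z\rangle=1\}.
$$
The *radial thickness* of a cell $C\in\mathcal C\setminus\{C_0\}$ is
$$
t_C=\max\{t\ge0:\ x+t(x-z)\in C\text{ for some }x\in C\}.
$$
It is positive and finite, since $C$ is a convex body not containing $z$.

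**Lemma 2 (Radial Thickness).** *Let $C\in\mathcal C\setminus\{C_0\}$.*

1. *We have $z\in C+t_C^{-1}(C-C)$ and $|f_C(z)|\le(2+4/t_C)^m\sup_C|f|$.*
2. *There is a vector $a_C$, orthogonal to no edge of $C$, such that $1\le\langle a_C,x-z\rangle\le1+2t_C$ for all $x\in C$.*

**Step 3: A random selection of cells.** Choose $r$ uniformly in $[1+\rho/3,1+2\rho/3]$. Independently, choose $\xi$ uniformly on the unit sphere. For $C\in\mathcal C\setminus\{C_0\}$, call an edge $e$ of $C$ *active for $C$* if

- exactly one endpoint $v$ of $e$ satisfies $\|v\|_\infty<r$, and
- $\xi\in\operatorname{cone}\big(\{a_C\}\cup\{w_H:H\supset e\}\big)$.

Let $N_C$ be the number of edges that are active for $C$.

**Lemma 3 (Reconstruction From the Selected Cells).** *Almost surely there are integers $\gamma_C$ with $|\gamma_C|\le N_C$ such that*
$$
f(z)=\sum_{C\in\mathcal C_A}\gamma_C\,f_C(z).
$$

**Lemma 4 (Thin Cells Are Seldom Selected).** *For every $C\in\mathcal C_A$,*
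$$
\mathbb E[N_C]\le E_C\min\{1,\ C_kt_C/\rho\}.
$$

The factor $t_C$ in Lemma 4 offsets the factor $1/t_C$ in Lemma 2. This is why we need no separation between the neurons and no bound on their weights.

## 4 Proofs of the Main Results

All our upper bounds on the leakage come from three shallow networks.

**Lemma 5 (Three Bumps).** *Let $d\ge2$. In each of the following cases there is $g\in\operatorname{NN}_{n,1}$ with $g(0)=1$ and the stated property.*

1. *For $n\ge3$: $|g|\le(d-1)/\lfloor n/3\rfloor$ on $A_\infty$.*
2. *For $n\ge2$: $|g|\le C_d\,n^{-2}\log^{2d+1}n$ on $A_1$.*
3. *For $n\ge4^d$: $|g|\le C_d\,\rho$ on $A_\rho$, for every $\rho>0$.*

### 4.1 Establishing Theorems 1 and 2: The Whole Space

*Proof of Theorem 1.* Suppose that $m\ge d$. Let $F$ be Lipschitz and supported in $sQ$, with $s$ a positive integer. Its multilinear interpolants
$$
\sum_{j\in\mathbb Z^d}F(j/N)\prod_{i=1}^dh(Nx_i-j_i),\qquad N=1,2,\dots,
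$$
belong to $\bigcup_n\operatorname{NN}_{n,m}$, are supported in $sQ$, and converge uniformly to $F$. Density follows from Section 2.2.

Suppose that $m<d$ and that $f\in\operatorname{NN}_{n,m}$ is integrable. Apply Lemma 1 with $k=d$. By Fubini's theorem, for almost every $x$, all the functions $t\mapsto f(x+tu_j)$ are integrable. They are eventually polynomial, so they are eventually zero. Hence $f(x)=0$ almost everywhere, and everywhere by continuity. The non-empty $\tau$-open set $L^1(\mathbb R^d)\setminus\{0\}$ therefore contains no network. ∎

*Proof of Theorem 2.* We may assume that $M=\limsup_{\|x\|\to\infty}|f(x)|$ is finite. Given $x$, restrict $f$ to an affine subspace of dimension $k=m+1$ through $x$. Along each ray, $f$ is eventually a bounded polynomial, hence eventually constant. Thus $|f_u(x)|\le M$ for every $u\neq0$, and Lemma 1 gives $|f(x)|\le C_mn^mM$.

This proves part 1 and the lower bound in part 2. For the upper bound, take $f=g^m$ with $g$ from Lemma 5(1). ∎

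### 4.2 Establishing Theorem 3: The Collar

*Proof of Theorem 3.* Parts 2 and 3 follow by taking $f=g^m$ in Lemma 5(2) and (3).

For part 1, it suffices to treat dimension $k=m+1$. Indeed, if the last $d-k$ coordinates are fixed in $[-1,1]$, the slices of $Q$ and $A_\rho$ are the corresponding sets in $\mathbb R^k$. The inequality on slices can then be integrated, or maximized, over the fixed coordinates. For fixed $P$, both sides of the inequality are continuous in the coefficients of the $\ell_i$. We may therefore assume general position and use Section 3.2.

Fix $z\in Q$ on none of the hyperplanes. By Lemma 4 and (5),
$$
\mathbb E\sum_{C\in\mathcal C_A}N_C\,(2+4/t_C)\le S,\qquad\text{where } S=C_kn^k/\rho\ge1.
$$
Choose $(r,\xi)$ for which this sum is at most $S$ and Lemma 3 holds. Each $N_C$ is a non-negative integer, so $N_C\le N_C^m$. Hence
$$
\sum_{C\in\mathcal C_A}N_C(2+4/t_C)^m\le\Big(\sum_{C\in\mathcal C_A}N_C(2+4/t_C)\Big)^m\le S^m.
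$$
Moreover, $N_C\ne0$ forces $1/t_C\le S$, so that $z\in C+S(C-C)$ by Lemma 2(1). Lemmas 2 and 3 now give
$$
|f(z)|\le S^m\max\Big\{\sup_C|f|:\ C\in\mathcal C_A,\ z\in C+S(C-C)\Big\}. \tag{6}
$$
The cells in $\mathcal C_A$ lie in $A_\rho$, and the admissible points $z$ are dense in $Q$. This proves the case $q=\infty$.

For $q<\infty$, raise (6) to the power $q$, bound the maximum by a sum, and integrate over $z\in Q$. The arrangement does not depend on $z$, so (4) and Hölder's inequality yield
$$
\int_Q|f|^q\le S^{mq}(3kS)^k\sum_{C\in\mathcal C_A}\operatorname{vol}(C)\sup_C|f|^q\le C_k^q\,S^{mq+k}\int_{A_\rho}|f|^q .
$$
Taking $q$-th roots completes the proof. ∎

### 4.3 Establishing Proposition 1: Other Activations

Here we only use the fact that each monomial is constant in some direction.

**Lemma 6 (Sums of Functions That Are Constant Along Lines).** *Let $f=g_1+\dots+g_N$ on $\mathbb R^{m+1}$, where each $g_j$ is continuous and constant along all lines parallel to some $u_j\ne0$. Then*
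$$
\sup|f|\le(2N^m-1)\limsup_{\|x\|\to\infty}|f(x)|.
$$

*Proof of Proposition 1.* Restrict $f$ to an $(m+1)$-dimensional affine subspace through a given point. For each of the $n^m$ ordered $m$-tuples of neurons, this subspace has a direction along which their affine maps are all constant. Assign each monomial of $P$ to a tuple containing its variables, and apply Lemma 6 with $N=n^m$.

For sharpness, take pairwise non-parallel $b_1,\dots,b_n\in\mathbb R^2$ and set $f(x)=-1+2\sum_jh(\langle b_j,x\rangle)$. Outside a bounded set at most one summand is non-zero, so $|f|\le1$ there. On the other hand, $f(0)=2n-1$. ∎

## 5 Discussion

### 5.1 What Does a Pooling Layer Buy?

On the whole space, Theorem 2 gives a complete answer for one ReLU layer. Each additional pooling layer squares the least leakage, up to constants, until the number of layers reaches $\lceil\log_2d\rceil$. At that point the leakage drops to zero. Below the threshold, repeatedly squaring one shallow network is already optimal in order, so wider pooling layers improve only the constant.

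### 5.2 Does One ReLU Layer Have an Edge?

The answer depends on where the leakage is measured. On the whole space, in fixed dimension and without pooling, ReLU is optimal among all continuous activations up to a constant factor. This follows from Theorem 2 and Proposition 1.

On a collar, ReLU is at a disadvantage. By (2), leakage $\epsilon$ requires at least $\sqrt{c\rho/\epsilon}$ ReLU neurons, whereas (3) achieves it with $O(\log^d(1/\epsilon))$ cosine neurons. The same disadvantage holds for any continuous piecewise linear activation with finitely many pieces, since it is an affine combination of finitely many ReLU neurons. The ranking of activations found by Kratsios and Zamanlooy for deep networks is thus reversed for shallow networks on bounded domains.

### 5.3 What Remains Open?

We have not determined the optimal exponent of $n$ in Theorem 3 when $m\ge2$ or $q<\infty$. For $q=\infty$, the examples suggest the value $2m$. We also do not know the correct logarithmic factor in (2).

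## Conclusion

With one ReLU layer, universality in the cs$L^1$-topology requires exactly $\lceil\log_2d\rceil$ pooling layers. With fewer, networks obey maximum principles whose constants are polynomial in the width and independent of the weights. The optimal exponent is $2^p$ on the whole space, and it is $2$ for shallow networks on a bounded collar.

## 6 Appendix: Proofs of the Lemmas

### 6.1 Reconstruction From Infinity

*Proof of Lemma 1.* Let $b_i$ be the gradient of $\ell_i$. For each index set $I$ with $|I|\le m$, the subspace
$$
L_I=\{u:\langle b_i,u\rangle=0\text{ for all }i\in I\}
$$
is non-zero, because $m<k$. A generic affine hyperplane avoiding the origin meets all of these finitely many subspaces. In such a hyperplane, choose a closed $(k-1)$-simplex $B$ that meets every $L_I$.

Fix $x$. For large $t$, the function $t\mapsto\operatorname{ReLU}(\ell_i(x+tu))$ is affine. Its constant term is $\ell_i(x)$, $0$ or $\operatorname{ReLU}(\ell_i(x))$, according as $\langle b_i,u\rangle$ is positive, negative or zero. We can write this constant term as
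$$
\operatorname{ReLU}(\ell_i(x))+\alpha_i\mathbf 1[\langle b_i,u\rangle>0]+\beta_i\mathbf 1[\langle b_i,u\rangle<0],
$$
with $\alpha_i,\beta_i$ independent of $u$. Taking constant terms respects sums and products. Hence $\phi(u)=f_u(x)$ equals $f(x)$ plus a linear combination of products of between $1$ and $m$ of these indicators.

Such a product has the form $\prod_{l=1}^j(1-\mathbf 1_{D_l})$, where $1\le j\le m$ and each $D_l$ is a set $\{\pm\langle b_i,u\rangle\le0\}$. The sets $D_1,\dots,D_j$ contain a common $L_I$. Every intersection of some of them with $B$ is therefore a non-empty closed polytope, and
$$
\chi\Big(\mathbf 1_B\prod_{l=1}^j(1-\mathbf 1_{D_l})\Big)=\sum_{T\subset\{1,\dots,j\}}(-1)^{|T|}=0.
$$
It follows that $\chi(\mathbf 1_B\phi)=f(x)$.

Now partition the relative interior of each face of $B$ according to the signs of the functions $\langle b_i,\cdot\rangle$. This divides $B$ into at most $C_kn^{k-1}$ relatively open polytopes $G$, which do not depend on $x$. The function $\phi$ is constant on each of them. Choosing $u_G\in G$, we obtain
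$$
f(x)=\chi(\mathbf 1_B\phi)=\sum_G(-1)^{\dim G}f_{u_G}(x).\qquad∎
$$

### 6.2 Reconstruction From a Collar

*Proof of Lemma 2.* Translate so that $z=0$, and write $t=t_C$. There is a point $x$ such that $x$ and $(1+t)x$ both lie in $C$. Then
$$
0=x+t^{-1}\big(x-(1+t)x\big)\in C+t^{-1}(C-C).
$$
The polynomial $s\mapsto f_C(sx)$ is bounded by $\sup_C|f|$ on $[1,1+t]$. By Chebyshev's extremal inequality, a polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|y|)^m$ at each point $y$ with $|y|\ge1$. Rescaling $[1,1+t]$ to $[-1,1]$ sends $0$ to $-(1+2/t)$. This proves part 1.

By the definition of $t$, the compact convex sets $C$ and $(1+2t)C$ are disjoint. Strict separation gives a vector $a$ with
$$
\max_C\langle a,\cdot\rangle<(1+2t)\min_C\langle a,\cdot\rangle.
$$
This forces the minimum to be positive. The inequality survives small perturbations, so we may take $a$ orthogonal to no edge of $C$. Dividing $a$ by the minimum proves part 2. ∎

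*Proof of Lemma 3.* We may assume that $\xi$ lies in no subspace spanned by $k-1$ of the finitely many vectors $w_H$ and $a_C$.

Put $\varepsilon(H,C)=1$ if $C$ and $z$ lie on the same side of $H$, and $\varepsilon(H,C)=-1$ otherwise. For a vertex or edge $F$ of $C$, put $\varepsilon(F,C)=\prod_{H\supset F}\varepsilon(H,C)$. For a vertex $v$, put $K_v=\operatorname{cone}\{w_H:H\ni v\}$. For $C\in\mathcal C$, define
$$
c_C=\sum_{\substack{v\text{ vertex of }C\\ \|v\|_\infty<r}}\varepsilon(v,C)\,\mathbf 1[\xi\in K_v].
$$

**Step 1: A relation at each vertex.** Let $v$ be a vertex with $\|v\|_\infty<r$. It lies in the interior of $Q_+$, so its $2^k$ cells belong to $\mathcal C$. These cells realize every choice of sides for the $k$ hyperplanes through $v$, and they all lie on the same side of every other hyperplane.

A monomial of $P$ involves at most $m=k-1$ neurons. Its contribution to the polynomial $f_C$ is therefore unchanged on crossing at least one of the $k$ hyperplanes through $v$. Crossing that hyperplane reverses $\varepsilon(v,C)$. Thus $\sum_{C\ni v}\varepsilon(v,C)f_C$ is the zero polynomial. Evaluating at $z$, multiplying by $\mathbf 1[\xi\in K_v]$ and summing over $v$ gives
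$$
\sum_{C\in\mathcal C}c_C\,f_C(z)=0. \tag{7}
$$

**Step 2: The cell containing $z$.** We have $C_0\subset Q_-$, so every vertex of $C_0$ satisfies $\|v\|_\infty<r$. All the signs $\varepsilon(v,C_0)$ equal $1$. The cones $K_v$ are the outer normal cones of $C_0$ at its vertices, so exactly one of them contains $\xi$. Hence $c_{C_0}=1$.

**Step 3: The other cells.** Let $C\ne C_0$ and $a=a_C$. Fix a vertex $v$ of $C$, and let $H_1,\dots,H_k$ be the hyperplanes through it. Write $w_j=w_{H_j}$ and $a=\sum_j\alpha_jw_j$.

Let $e_j$ be the edge of $C$ at $v$ that is not contained in $H_j$, and let $v_j$ be its other endpoint. Then
$$
\langle a,v_j-v\rangle=\alpha_j\langle w_j,v_j-v\rangle,\qquad
\operatorname{sgn}\langle w_j,v_j-v\rangle=-\varepsilon(H_j,C).
$$
Therefore $\alpha_j\ne0$, and
$$
\varepsilon(v,C)\operatorname{sgn}\alpha_j=-\varepsilon(e_j,C)\operatorname{sgn}\langle a,v_j-v\rangle. \tag{8}
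$$

Since $\sum_j\alpha_j=\langle a,v-z\rangle>0$, some $\alpha_j$ is positive. The ray $s\mapsto\xi-sa$, $s\ge0$, thus eventually lies outside $K_v$. By our assumption on $\xi$, it can meet the boundary of $K_v$ only for $s>0$, and only in the relative interiors of facets. It crosses the facet opposite $w_j$ exactly when
$$
\xi\in K_{e_j}:=\operatorname{cone}\big(\{a\}\cup\{w_H:H\supset e_j\}\big).
$$
This crossing is an exit if $\alpha_j>0$ and an entry if $\alpha_j<0$. Counting exits minus entries gives
$$
\mathbf 1[\xi\in K_v]=\sum_{j=1}^k\operatorname{sgn}(\alpha_j)\,\mathbf 1[\xi\in K_{e_j}].
$$
Together with (8), this yields
$$
\varepsilon(v,C)\,\mathbf 1[\xi\in K_v]=-\sum_{j=1}^k\varepsilon(e_j,C)\operatorname{sgn}\langle a,v_j-v\rangle\,\mathbf 1[\xi\in K_{e_j}].
$$

Sum this identity over the vertices of $C$ with $\|v\|_\infty<r$. An edge with both endpoints in this set contributes two opposite terms. Only active edges remain, each contributing $\pm1$. Hence $|c_C|\le N_C$.

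If $C\subset Q_-$, then no edge is active, so $c_C=0$. The lemma follows from (7) and Step 2, with $\gamma_C=-c_C$. ∎

*Proof of Lemma 4.* Let $e$ be an edge of $C$ with endpoints $v$ and $v'$. The first condition for $e$ to be active requires $r$ to lie between $\|v\|_\infty$ and $\|v'\|_\infty$. This has probability at most $3\|v'-v\|/\rho$.

Suppose that the second condition holds, so that $\xi=\beta a_C+\sum_{H\supset e}\beta_Hw_H$ with non-negative coefficients. Since $\langle w_H,v-z\rangle=1$ for these $H$ and $\langle a_C,v-z\rangle\ge1$, we have
$$
\beta\le\langle\xi,v-z\rangle\le\|v-z\|\le3\sqrt k.
$$
Each of these $w_H$ is orthogonal to $v'-v$. Lemma 2(2) therefore gives
$$
|\langle\xi,v'-v\rangle|=\beta\,|\langle a_C,v'-v\rangle|\le6\sqrt k\,t_C.
$$
For a unit vector $u$, the event $|\langle\xi,u\rangle|\le s$ has probability at most $C_ks$. So the second condition has probability at most $C_kt_C/\|v'-v\|$.

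The two conditions are independent, and the length of the edge cancels in the product of the two bounds. Thus $e$ is active with probability at most $\min\{1,C_kt_C/\rho\}$. Summing over the edges of $C$ proves the lemma. ∎

### 6.3 The Examples and General Activations

*Proof of Lemma 5.* **Part 1.** Let $N=\lfloor n/3\rfloor$. Choose $b_1,\dots,b_N\in\mathbb R^d$ such that any $d$ of them are independent. After multiplying them by a large constant, the intersection of any $d$ of the slabs $\{|\langle b_j,x\rangle|<1\}$ lies in the interior of $Q$. Set
$$
g(x)=\frac1N\sum_{j=1}^Nh(\langle b_j,x\rangle).
$$
Then $g(0)=1$, and at most $d-1$ summands are non-zero at each point of $A_\infty$.

**Part 2.** The constant function $1$ handles bounded $n$, so let $n$ be large. Put $L=\lceil2\log_2n\rceil$ and $s=\lfloor n/(2L+1)^d\rfloor$. Expanding (3) gives
$$
F_L(x)=\sum_{\omega\in\frac\pi2\{-L,\dots,L\}^d}p_\omega\cos\langle\omega,x\rangle,\qquad p_\omega\ge0,\qquad
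\sum_\omega p_\omega\|\omega\|^2=-\Delta F_L(0)=\frac{\pi^2dL}{8}.
$$
For $\omega\ne0$, write $\cos\langle\omega,x\rangle=\cos(\|\omega\|y)$ with $y=\langle\omega,x\rangle/\|\omega\|$. On $2Q$ we have $|y|\le2\sqrt d$. Interpolate linearly on $s$ equal subintervals of this range. The interpolant uses $s$ ReLU neurons and a constant, and its error is at most
$$
\frac{\|\omega\|^2}{8}\Big(\frac{4\sqrt d}{s}\Big)^2=\frac{2d\|\omega\|^2}{s^2}.
$$
Summing over $\omega$ gives $\tilde g\in\operatorname{NN}_{n,1}$ with
$$
\sup_{2Q}|\tilde g-F_L|\le\frac{\pi^2d^2L}{4s^2}\le C_d\,\frac{\log^{2d+1}n}{n^2}.
$$
Since $F_L(0)=1$ and $0\le F_L\le n^{-2}$ on $A_1$, the network $g=\tilde g/\tilde g(0)$ has the required properties.

**Part 3.** Let $\lambda_1,\dots,\lambda_{2d}$ be the functions $1\pm x_i$, and set
$$
g(x)=\sum_{J\subset\{1,\dots,2d\}}(-1)^{|J|}\operatorname{ReLU}\Big(1-2d+\sum_{j\in J}\lambda_j(x)\Big).
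$$
At the origin only the full index set contributes, so $g(0)=1$. On the boundary of $Q$ some $\lambda_j$ vanishes, and the terms cancel in pairs. The function $g$ is Lipschitz with a constant depending only on $d$, so $|g|\le C_d\rho$ on $A_\rho$. ∎

*Proof of Lemma 6.* We may assume that $M=\limsup_{\|x\|\to\infty}|f(x)|$ is finite, so that $f$ is bounded. Let $U_1,\dots,U_N$ be independent and uniform on $[-1,1]$. For $R>1$ and $J\subset\{1,\dots,N\}$, define
$$
T_Jf(x)=\mathbb E\,f\Big(x+\sum_{j\in J}R^jU_ju_j\Big).
$$
The operators $T_{\{j\}}$ commute, and $T_{\{j\}}g_j=g_j$. Hence
$$
\sum_J(-1)^{|J|}\,T_Jf=\prod_{j=1}^N\big(\operatorname{Id}-T_{\{j\}}\big)f=0. \tag{9}
$$

Call $J$ *reducible* if there is an index $i$ with $u_i\in\operatorname{span}\{u_j:j\in J,\ j>i\}$. Take the least such $i$. Adding $i$ to $J$, or removing it, changes none of the spans $\operatorname{span}\{u_j:j\in J,\ j>i'\}$. The reducible sets therefore fall into pairs $J$, $J\cup\{i\}$, which have opposite signs in (9).

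Within such a pair, the displacement $R^iU_iu_i$ can be absorbed by shifting the variables $U_j$, for $j\in J$ with $j>i$, by amounts of size $O(1/R)$. This changes their joint law by $O(1/R)$ in total variation. Since $f$ is bounded, the contribution of each pair to (9) tends to $0$ as $R\to\infty$.

If $J$ is not reducible, the vectors $u_j$ with $j\in J\cup\{1\}$ are independent, so $|J\setminus\{1\}|\le m$. There are at most
$$
2\sum_{j=0}^m\binom{N-1}{j}\le2N^m
$$
such sets. One of them is the empty set, which contributes $f(x)$. For each of the others, the random point defining $T_Jf(x)$ lies outside any given compact set with probability tending to $1$. Thus $\limsup_{R\to\infty}|T_Jf(x)|\le M$. Letting $R\to\inf$ty in (9) gives $|f(x)|\le(2N^m-1)M$. ∎
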